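# Sharp deep quench exponents for a nonisothermal Cahn–Hilliard system in two dimensions with double obstacle potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the worst-case accuracy in strong norms of the deep quench approximation for a two-dimensional Cahn–Hilliard system with source term and thermal memory, controlled by a heat source. Under the assumptions of Colli, Gilardi, Signori and Sprekels, the order parameters converge with order $1/2$ in the uniform norm and with order $(3-s)/4$ in $C^0([0,T];H^s)$ for $|s|\le1$. For terminal targets in $H^s$ with $0\le s<1$, the reduced costs converge with order $(3+s)/4$, uniformly on the admissible set. Our main result is that none of these exponents can be raised. The example lives in an arbitrary disc. It uses the classical double obstacle potential, zero data, smooth controls and sufficiently wide control bounds. It is built from a droplet that vanishes at the final time, and from two controls that produce the same droplet in the obstacle system but are out of step in the approximating systems. The same example shows that the endpoint map into $L^2(\Omega)$ has the exact Hölder exponent $3/4$, and that the Sobolev order of the terminal target cannot be lowered below $1$ without losing Lipschitz continuity of the reduced cost.

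## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded domain with smooth boundary $\Gamma$, let $T>0$, and put $Q:=\Omega\times(0,T)$ and $\Sigma:=\Gamma\times(0,T)$. For $\alpha\in[0,1]$, we consider the *state system*

$$\partial_t\varphi-\Delta\mu+\gamma\varphi=f\quad\text{in }Q,\tag{1.1}$$
$$\mu=-\Delta\varphi+\xi+F'(\varphi)+a-b\,\partial_tw\quad\text{in }Q,\tag{1.2}$$
$$\partial_{tt}w-\Delta(\kappa_1\partial_tw+\kappa_2w)+\lambda\partial_t\varphi=u\quad\text{in }Q,\tag{1.3}$$
$$\partial_{\bf n}\varphi=\partial_{\bf n}\mu=\partial_{\bf n}(\kappa_1\partial_tw+\kappa_2w)=0\quad\text{on }\Sigma,\tag{1.4}$$
$$\varphi(0)=\varphi_0,\quad w(0)=w_0,\quad\partial_tw(0)=w_1\quad\text{in }\Omega,\tag{1.5}$$

where, with $h(r):=(1+r)\ln(1+r)+(1-r)\ln(1-r)$,

$$\xi\in\partial I_{[-1,1]}(\varphi)\ \text{ if }\alpha=0,\qquad \xi=\alpha h'(\varphi)\ \text{ if }\alpha>0.\tag{1.6}$$

The *cost functional* is

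$$\begin{aligned}\mathcal J((\varphi,w),u):={}&\frac{\beta_1}2\int_Q|\varphi-\varphi_Q|^2+\frac{\beta_2}2\int_\Omega|\varphi(T)-\varphi_\Omega|^2+\frac{\beta_3}2\int_Q|w-w_Q|^2+\frac{\beta_4}2\int_\Omega|w(T)-w_\Omega|^2\\&+\frac{\beta_5}2\int_Q|\partial_tw-w_Q'|^2+\frac{\beta_6}2\int_\Omega|\partial_tw(T)-w'_\Omega|^2+\frac\nu2\int_Q|u|^2,\end{aligned}\tag{1.7}$$

and the admissible set is $\mathcal U_{\rm ad}:=\{u\in L^\infty(Q):u_{\min}\le u\le u_{\max}\}$. We write $\varphi^u_\alpha,w^u_\alpha$ for the state components and $j_\alpha(u):=\mathcal J((\varphi_\alpha^u,w_\alpha^u),u)$ for the reduced cost. The control problem for the double obstacle potential is:

**(P)** Minimize $j_0$ over $\mathcal U_{\rm ad}$.

Here $\varphi$ is the order parameter of a binary mixture, $\mu$ is the chemical potential, $\partial_tw$ is the temperature, and $u$ is a heat source. The term with $\kappa_2$ describes thermal memory of Green–Naghdi type.

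Colli, Gilardi, Signori and Sprekels proved well-posedness in [5] and treated the control problem for $\alpha>0$ in [6]. In [7], they derived optimality conditions for **(P)** through the *deep quench limit* $\alpha\searrow0$; see [1, 9] for the origins of this limit. They showed that $\varphi_\alpha^u\to\varphi_0^u$ uniformly on $\overline Q$, without a rate, and that the error is $O(\alpha^{1/2})$ in $C^0([0,T];H^1(\Omega)^*)\cap L^2(0,T;H^1(\Omega))$. Estimates of the same order in similar energy norms appear in [8] and [11, Thm. 2.2] for related systems. Those norms do not control $\varphi(T)$ in $L^2(\Omega)$, although this quantity enters (1.7). The uniform bounds for the adjoint states in [7] also need an extra hypothesis, called (A7) there: $\beta_2\varphi_\Omega,\ \beta_6w'_\Omega\in H^1(\Omega)$.

We show how far these results can be improved. The following table gives our bounds for the supremum over $u\in\mathcal U_{\rm ad}$ of each error, for small $\alpha$ and with constants omitted.

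| Error | Upper bound | Lower bound |
|---|---|---|
| $\varphi_\alpha^u-\varphi_0^u$ in $C^0(\overline Q)$ | $\alpha^{1/2}\lvert\ln\alpha\rvert$ | $\alpha^{1/2}\lvert\ln\alpha\rvert^{-1}$ |
| $\varphi_\alpha^u-\varphi_0^u$ in $C^0([0,T];H^s)$, $-1\le s\le1$ | $(\alpha\lvert\ln\alpha\rvert)^{(3-s)/4}$ | $\alpha^{(3-s)/4}\lvert\ln\alpha\rvert^{-1}$ |
| $j_\alpha(u)-j_0(u)$, terminal targets in $H^s$, $0\le s<1$ | $(\alpha\lvert\ln\alpha\rvert)^{(3+s)/4}$ | $\alpha^{(3+s)/4}\lvert\ln\alpha\rvert^{-3}$ |

The upper bounds hold under the general assumptions of [7], and their proof is elementary. The lower bounds are the main contribution. They are proved when $\Omega$ is a disc, $F$ is quadratic, $f$ and the initial data vanish, and the control bounds are wide enough. The last one also requires a suitable target and weights. The final time and the positive structural constants are arbitrary. In particular, the approximation is not of first order, even up to logarithms, in the norm used by the cost functional. We are not aware of earlier lower bounds of this kind.

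The proof has two parts. First, we construct a solution in which a droplet disappears inside the pure phase $\varphi=1$ at time $T$. At time $T-\tau$, it is close to a profile of radius about $\tau^{1/4}$ and mass about $\tau/|\ln\tau|$. We use modulation around a self-similar profile, a standard method in singularity formation. The closest work known to us concerns melting in the radial Stefan problem [12, 13], where the equation and the rates are different. The logarithm is the capacity effect familiar from planar coarsening [14].

A singularity of the limit solution does not by itself bound the deep quench error from below, since the approximations might reproduce it at the right time. In the second part, we therefore construct two controls with the same final state for $\alpha=0$, whose states for $\alpha>0$ eventually differ by a time delay $\alpha$, up to $O(\alpha^2)$. They cannot both follow the vanishing droplet. This argument needs no analysis of the logarithmic system near the singularity. The controls are obtained from flat outputs in the sense of [10].

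Section 2 contains the assumptions and a stability lemma, and Section 3 the upper bounds. Section 4 treats the extinction of a droplet in a local problem, and Section 5 realizes it in the state system. The lower bounds are proved in Section 6.

We set $H:=L^2(\Omega)$, $V:=H^1(\Omega)$ and $W:=\{v\in H^2(\Omega):\partial_{\bf n}v=0\}$. The norm and inner product of $H$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and $\overline v$ is the mean value of $v$. For $s\in[0,1]$, we write $H^s:=H^s(\Omega)$ and $H^{-s}:=(H^s)^*$. The inverse of the Neumann operator $-\Delta$ on functions of zero mean is $\mathcal N$, and $V^*$ is normed by $\|v\|_*^2:=\|\nabla\mathcal N(v-\overline v)\|^2+|\overline v|^2$. Finally, $B_r$ is the open disc of radius $r$ centered at the origin.

## 2 General assumptions and the state system

We adopt the hypotheses of [7], except for (A7).

**(A1)** $\gamma,a,b,\kappa_1,\kappa_2,\lambda>0$.

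**(A2)** $F\in C^3(\mathbb R)$ has a Lipschitz continuous derivative.

**(A3)** $f\in H^1(0,T;H)\cap L^\infty(Q)$, $w_0\in V$, $w_1\in W$.

**(A4)** $\varphi_0\in H^4(\Omega)\cap W$, $\Delta\varphi_0\in W$, $\|\varphi_0\|_\infty<1$, and $\gamma^{-1}\|f\|_{L^\infty(Q)}+|\overline{\varphi_0}|<1$.

**(A5)** $\beta_1,\dots,\beta_6,\nu\ge0$, and $u_{\min}\le u_{\max}$ belong to $L^\infty(Q)$.

**(A6)** $\varphi_\Omega,w_\Omega,w'_\Omega\in H$ and $\varphi_Q,w_Q,w_Q'\in L^2(Q)$.

The following result is contained in [7, Thms. 1, 2 and 4].

**Theorem 1.** *Assume* **(A1)**–**(A5)**. *For all $\alpha\in[0,1]$ and $u\in\mathcal U_{\rm ad}$, the system* (1.1)–(1.6) *has a weak solution with $\mu\in L^\infty(0,T;V)$, $\xi\in L^\infty(0,T;H)$ and*

$$\|\varphi\|_{H^1(0,T;V)\cap L^\infty(0,T;W)}+\|w\|_{H^2(0,T;H)\cap W^{1,\infty}(0,T;V)}\le K_1,\tag{2.1}$$

*where $K_1$ is independent of $\alpha$ and $u$. The components $\varphi$ and $w$ are unique.*

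We use the standard inequalities

$$\|v\|_{H^s}\le C\|v\|_*^{(1-s)/2}\|v\|_V^{(1+s)/2}\quad(|s|\le1),\qquad\|v\|_\infty\le C\|v\|_*^{1/3}\|v\|_W^{2/3},\tag{2.2}$$

and the Brezis–Gallouet inequality [3],

$$\|v\|_\infty\le C\|v\|_V\bigl(1+\ln(1+\|v\|_W/\|v\|_V)\bigr)^{1/2}.\tag{2.3}$$

It is convenient to introduce the internal energy $e:=\partial_tw+\lambda\varphi$ and to regard $X:=(\varphi,w,e)$ as an element of $\mathcal H:=V^*\times V\times H$. The triple belonging to $\alpha$ and $u$ is $X_\alpha^u$. The difference of two such triples satisfies $\overline\varphi=0$ and is a weak solution, under no-flux conditions, of

$$\begin{gathered}\partial_t\varphi+\gamma\varphi=\Delta(-\Delta\varphi+b\lambda\varphi-be+\chi),\\ \partial_tw=e-\lambda\varphi,\qquad\partial_te=\Delta\bigl(\kappa_1(e-\lambda\varphi)+\kappa_2w\bigr)+u.\end{gathered}\tag{2.4}$$

Here $\chi$ is the difference of the terms $\xi+F'(\varphi)$, and $u$ is the difference of the controls.

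**Lemma 1.** *Let $I=(t',t'')\subset(0,T)$. Let $X\in H^1(I;\mathcal H)$ solve* (2.4), *with $\overline\varphi=0$, $\varphi,e\in L^2(I;V)$ and $\chi,u\in L^2(I;H)$. Suppose that $(\chi,\varphi)\ge-K\|\varphi\|^2-\delta^2$ a.e. in $I$, for some $K\ge0$ and $\delta\in L^2(I)$. Then*

$$\|X\|_{C^0(\overline I;\mathcal H)}+\|\varphi\|_{L^2(I;V)}+\|e\|_{L^2(I;V)}\le C_K\bigl(\|X(t')\|_{\mathcal H}+\|u\|_{L^2(I;H)}+\|\delta\|_{L^2(I)}\bigr).$$

*Proof.* Test the first equation by $\mathcal N\varphi$, the third by $e$, and the second by $w$ in the inner product of $V$. By (2.2) with $s=0$ and Young's inequality,

$$\begin{aligned}\tfrac d{dt}\|\varphi\|_*^2+\|\varphi\|_V^2&\le C_K\|X\|_{\mathcal H}^2+2\delta^2,\\ \tfrac d{dt}\|e\|^2+\kappa_1\|e\|_V^2&\le C\bigl(\|\varphi\|_V^2+\|X\|_{\mathcal H}^2+\|u\|^2\bigr),\\ \tfrac d{dt}\|w\|_V^2&\le C\bigl(\|\varphi\|_V^2+\|e\|_V^2+\|X\|^2_{\mathcal H}\bigr).\end{aligned}$$

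Add these with weights $1,\epsilon,\epsilon^2$ for a small $\epsilon>0$, and apply Gronwall's lemma. $\square$

Below, $C$ and $c$ denote positive constants that may change from line to line. They never depend on $\alpha$ or on the time shift $\tau$.

## 3 Upper bounds for the deep quench error

**Theorem 2.** *Assume* **(A1)**–**(A6)**. *Let $\alpha\in[0,1/2]$ and $u,\tilde u\in\mathcal U_{\rm ad}$, and put $\delta:=\alpha|\ln\alpha|+\|u-\tilde u\|_{L^2(Q)}$, where the first term is $0$ for $\alpha=0$. If $\delta>0$, then, with constants independent of $\alpha,u,\tilde u$,*

$$\|\varphi_\alpha^u-\varphi_0^{\tilde u}\|_{C^0([0,T];H^s)}\le C\delta^{(3-s)/4}\quad\text{for }|s|\le1,\tag{3.1}$$
$$\|\varphi_\alpha^u-\varphi_0^{\tilde u}\|_{C^0(\overline Q)}\le C\delta^{1/2}(1+|\ln\delta|)^{1/2}.\tag{3.2}$$

*If $\beta_2\varphi_\Omega-\lambda\beta_6w'_\Omega\in H^s$ for some $s\in[0,1]$, then also*

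$$|j_\alpha(u)-j_0(\tilde u)|\le C\delta^{(3+s)/4}.\tag{3.3}$$

*Proof.* Let $(\varphi,w,e):=X_\alpha^u-X_0^{\tilde u}$, and let $\xi$ be the difference of the two selections in (1.6). If $\alpha=0$, then $\xi\varphi\ge0$.

If $\alpha>0$, we have $|h'|\le\ln(2/\alpha)$ on $[-1+\alpha,1-\alpha]$ and $\int_{1-\alpha}^1h'\le C\alpha|\ln\alpha|$. Hence $|h(r)-h(r')|\le C|\ln\alpha|(|r-r'|+\alpha)$ on $[-1,1]$. The convexity of $h$ and of $I_{[-1,1]}$ then gives

$$\xi\varphi\ge\alpha\bigl(h(\varphi_\alpha^u)-h(\varphi_0^{\tilde u})\bigr)\ge-|\varphi|^2-C\alpha^2|\ln\alpha|^2.$$

In both cases, Lemma 1 yields

$$\|(\varphi,w,e)\|_{C^0([0,T];\mathcal H)}+\|\varphi\|_{L^2(0,T;V)}\le C\delta.\tag{3.4}$$

Since $\varphi(0)=0$, it follows from (2.1) that

$$\|\varphi(t)\|_V^2\le2\|\varphi\|_{L^2(0,T;V)}\|\partial_t\varphi\|_{L^2(0,T;V)}\le C\delta.$$

Now (2.2) and (2.3) give (3.1) and (3.2).

By (3.4), all terms of (1.7) except those with $\beta_2$ and $\beta_6$ contribute $O(\delta)$ to (3.3). For the remaining two, we use that $\partial_tw(T)=e(T)-\lambda\varphi(T)$, and that the final order parameters and temperatures are bounded in $V$. Their contribution is

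$$-(\beta_2\varphi_\Omega-\lambda\beta_6w_\Omega',\varphi(T))+O(\delta).$$

Estimate (3.1), with $-s$ in place of $s$, completes the proof. $\square$

## 4 Extinction of a small droplet

This section concerns a local problem for $v=1-\varphi$. All constants $C$ in it, including those implied by $O(\cdot)$, are absolute. We begin with the profile of the droplet.

**Lemma 2.** *There are $\Lambda\in(128,160)$ and a radial function $U\in C^{1,1}(\mathbb R^2)$ with the following properties. It is smooth on $\overline{B_1}$, positive in $B_1$ and zero outside, and $\int U=1$. The interior trace of $\Delta U$ on $\partial B_1$ is positive, and*

$$\Delta^2U=\Lambda\Theta\ \text{ in }B_1,\qquad\text{where }\ \Theta:=U-\tfrac14\operatorname{div}(yU)=\tfrac12U-\tfrac14y\cdot\nabla U.$$

*Proof.* Put $\rho=|y|$. For every $\Lambda$, the equation is solved by $\rho^2$ and by the entire series $\sum_ia_i\Lambda^i\rho^{4i}$, where

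$$a_0=1,\qquad(4i+4)^2(4i+2)^2a_{i+1}=(\tfrac12-i)a_i.$$

Let $\Phi(\rho)$ be this series divided by $\rho^2$. Then $\rho^3\Phi'(\rho)=-2S(\Lambda\rho^4/128)$, where

$$S(x)=\sum_{i\ge0}(-1)^is_ix^i=1-x+\frac{x^2}{12}-\frac{x^3}{540}+\dots,\qquad s_{i+1}=\frac{s_i}{(i+1)^2(2i+1)}.$$

The bounds for alternating series give $S(1)>0$, $S(5/4)\le-\frac14+\frac{25}{192}<0$, and $S'(x)\le-1+x/6<0$ on $[0,5/4]$.

Choose $\Lambda\in(128,160)$ with $S(\Lambda/128)=0$. Then $\Phi'<0$ in $(0,1)$, $\Phi'(1)=0$ and $\Phi''(1)>0$. A positive multiple of $\rho^2(\Phi(\rho)-\Phi(1))$, extended by zero, has the required properties. $\square$

Define $P:=\Delta U$ on $\overline{B_1}$ and $P(\rho):=P(1)+\frac\Lambda{2\pi}\ln\rho$ for $\rho>1$. Since $\int\Theta=1$, the function $P$ is of class $C^1$, and $\Delta P=\Lambda\Theta$ in $\mathbb R^2$.

Fix a disc $B=B_{r_0}$, and let $G$ be the inverse of the Dirichlet operator $-\Delta$ in $B$. We put $[v,\tilde v]:=\int_B\tilde v\,Gv$ and $|v|_B:=[v,v]^{1/2}$. This is the norm of $H^{-1}(B)$, and for radial $v$,

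$$|v|_B^2=\frac1{2\pi}\int_0^{r_0}\Bigl(\int_{B_r}v\Bigr)^2\frac{dr}r.\tag{4.1}$$

For $0<R\le r_0/3$, we set

$$L:=\ln(r_0/R),\qquad p_R:=P(r_0/R),\qquad M_R:=R^4/p_R,\qquad\sigma:=R^4/\Lambda.$$

Note that $p_R$ is comparable to $L$. With $U_R:=R^{-2}U(\cdot/R)$ and $\Theta_R:=R^{-2}\Theta(\cdot/R)$, the *model droplet* of radius $R$ and its multiplier are

$$v_R:=M_RU_R,\qquad\xi_R:=p_R^{-1}P(\cdot/R)\,\mathbf 1_{\{|x|>R\}}.$$

Direct computations give, in $B$,

$$\Delta v_R+\xi_R=\frac{P(\cdot/R)}{p_R}=1-\frac\Lambda{p_R}G\Theta_R,\tag{4.2}$$
$$\partial_\sigma M_R=\frac\Lambda{p_R}\Bigl(1+\frac\Lambda{8\pi p_R}\Bigr),\qquad\partial_\sigma v_R=\frac\Lambda{p_R}\Bigl(\Theta_R+\frac\Lambda{8\pi p_R}U_R\Bigr).\tag{4.3}$$

By (4.1), the numbers $|U_R|_B^2-\frac L{2\pi}$, $|\Theta_R-U_R|_B$ and $[U_R,\Theta_R-U_R]$ are absolute constants. Therefore

$$\partial_\sigma\tfrac12|v_R|_B^2=M_R\bigl(1+O(1/L)\bigr).\tag{4.4}$$

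In particular, for small $R$ the map $R\mapsto|v_R|_B$ is increasing, has a $C^1$ inverse, and tends to $0$ as $R\searrow0$.

We also fix a radial $\zeta\in C_c^\infty(B_3)$ with $\zeta\le1$, $\zeta=1$ in $B_1$ and $\int\zeta=0$, and we put $\zeta_R:=\zeta(\cdot/R)$. If $v\ge0$ and $|v-v_R|_B\le\varepsilon_0M_R$, where $\varepsilon_0\|\nabla\zeta\|_{L^2}\le1/4$, then

$$\int_{B_{3R}}v\ \ge\int_Bv\,\zeta_R\ \ge\ \tfrac34M_R.\tag{4.5}$$

**Proposition 1.** *For every sufficiently small $\varepsilon_0>0$, there is $\eta\in(0,1/4)$ such that, for all $r_0,K,\gamma>0$, the following holds with some $R_*>0$.*

*Let $0<R_0<R_*$ and $I=(t_0,t_0+R_0^4)$. Suppose that $v\in H^1(I;H_0^1(B))\cap L^\infty(I;H^2(B))$ is radial and, for some $\xi\in L^2(I;L^2(B))$, satisfies*

$$G(\partial_tv+\gamma v)=\Delta v+\xi-g(t)-k(x,t),\qquad v\ge0,\quad\xi\ge0,\quad\xi v=0,\tag{4.6}$$
$$|g-1|\le2\eta,\qquad|k|\le\eta\,(|x|/r_0)^{1/3}+K|v|_B^{1/3},\tag{4.7}$$
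$$|v(t_0)|_B=|v_{R_0}|_B,\qquad|v(t_0)-v_{R_0}|_B\le\tfrac12\varepsilon_0M_{R_0}.\tag{4.8}$$

*Then $v(t_*)=0$ for some $t_*\in I$. Moreover, for every $\tau\in(0,t_*-t_0)$ there is $R$ such that*

$$64\tau\le R^4\le320\tau,\qquad|v(t_*-\tau)-v_R|_B\le\varepsilon_0M_R.\tag{4.9}$$

*Proof.* The smallness conditions on $\varepsilon_0$ and then on $\eta$ appear in the course of the proof. We choose $R_*$ so that

$$1/L\le\eta,\qquad\gamma R^4\le\eta,\qquad K|v_R|_B^{1/3}\le\eta/L\qquad\text{for all }R\le R_*.$$

As long as $0<|v(t)|_B<|v_{R_*}|_B$, define $R=R(t)$ by $|v_R|_B=|v(t)|_B$, and put

$$z:=v-v_R=:M_RR^{-2}Z(\cdot/R),\qquad\varepsilon:=|z|_B/M_R.$$

Let $[t_0,t_*)$ be the maximal subinterval of $\overline I$ of this form on which $R$ is defined and $\varepsilon<\varepsilon_0$. On it, $\sigma$ and $\varepsilon^2$ are locally absolutely continuous. The choice of $R$ implies

$$[v,z]=\tfrac12|z|_B^2,\qquad[U_R,z]=-\tfrac12M_R\varepsilon^2,\qquad|[\Theta_R,z]|\le CM_R\varepsilon.\tag{4.10}$$

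The function $Z$ is defined on $B_{r_0/R}$ and is nonnegative outside $B_1$. We set

$$D_1:=\int|\nabla Z|^2,\qquad D_2:=\int_{|y|>1}PZ\ge0,\qquad D:=D_1+D_2,$$
$$m:=\int Z,\qquad N:=\int(1+\ln^+|y|)\,|Z|.$$

**First estimate.** Outside $B_1$, the function $P$ is comparable to $1+\ln|y|$. Together with Poincaré's inequality on $B_2$, this gives $N\le C(D_1^{1/2}+D_2)$.

Next, $GU_R=\frac L{2\pi}-\Pi(\cdot/R)$, where $\Pi:=\frac1{2\pi}\ln|\cdot|*U$ satisfies $|\Pi|\le C(1+\ln^+|y|)$. The second identity in (4.10) thus reads $\frac L{2\pi}m=\int\Pi Z-\frac12\varepsilon^2$. Hence

$$L|m|+N\le C(D_1^{1/2}+D_2+\varepsilon^2)\le C(1+D).\tag{4.11}$$

Let $\mathcal M(\rho):=\int_{B_\rho}Z$. By (4.1), $\varepsilon$ is the norm of $\mathcal M$ in $L^2((0,r_0/R);d\rho/(2\pi\rho))$. For $\rho\ge1$, we have $|\mathcal M(\rho)|\le|m|+D_2/P(\rho)$. Since $\int_1^\infty P^{-2}\,d\rho/\rho<\infty$, this range contributes at most $C(L^{1/2}|m|+D_2)$ to the norm.

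For $\rho<1$, write $\mathcal M(\rho)=\mathcal M(1)\rho^2+\int_{B_\rho}Z_0$, where $Z_0$ is $Z$ minus its mean over $B_1$. The norm of the last term equals the $L^2(B_1)$ norm of the gradient of the Neumann potential of $Z_0$. The first positive radial Neumann eigenvalue of $B_1$ is the square of the first positive zero $3.83\ldots$ of the Bessel function $J_1$, and so exceeds $14$. Expansion in radial eigenfunctions therefore bounds this norm by $D_1^{1/2}/14$. Altogether,

$$\varepsilon\le\tfrac1{14}D_1^{1/2}+C(L^{1/2}|m|+D_2)\le\bigl(\tfrac1{14}+C\eta^{1/2}\bigr)D^{1/2}+CD+C\varepsilon^2.$$

As $\sqrt{180}<14$, this is incompatible with $D<180\varepsilon^2$ when $\varepsilon_0$ and $\eta$ are small. Thus

$$D\ge180\,\varepsilon^2.\tag{4.12}$$

**Second estimate.** With $\ell:=\ln(r_0/|x|)\ge0$, we have $L\le\ell+\ln^+|x/R|$, and $\ell\exp(-\ell/3)$ is bounded. Hence (4.7) implies

$$|k|\le C\eta L^{-1}(1+\ln^+|x/R|)\le C\eta.\tag{4.13}$$

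Testing (4.6) by $v$ and using (4.4), we obtain

$$\sigma'M_R(1+O(\eta))=-\gamma|v|_B^2-\int_B|\nabla v|^2-\int_B(g+k)v.$$

The terms on the right satisfy

$$\gamma|v|_B^2\le C\eta M_R,\qquad\int_B|\nabla v|^2\le\frac{M_R}{p_R}(C+2D_1),\qquad\int_Bv=M_R(1+m)\ge\tfrac34M_R,$$

where the last inequality comes from (4.5). With (4.11), and for small $\eta$, it follows that

$$\sigma'\le-\tfrac12,\qquad|1+\sigma'|\le C\eta(1+D).\tag{4.14}$$

**Third estimate.** We have $\frac12\frac d{dt}|z|_B^2=[\partial_tv,z]-\sigma'[\partial_\sigma v_R,z]$. The complementarity conditions give

$$\int_B(\Delta z+\xi-\xi_R)z\le-\int_B|\nabla z|^2-\int_B\xi_Rv=-\frac{M_R}{p_R}D.$$

We test (4.6) by $z$ and use (4.2), (4.3) and $[v,z]\ge0$. This yields

$$\frac{p_R}{2M_R}\frac d{dt}|z|_B^2\le-D-\Lambda(1+\sigma')\frac{[\Theta_R,z]}{M_R}-\frac{\Lambda^2\sigma'}{8\pi p_R}\frac{[U_R,z]}{M_R}+\frac{p_R}{M_R}\int_B(1-g-k)z.$$

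By (4.7) and (4.13), the last term is at most $C\eta(L|m|+N)$. In view of (4.10), (4.11) and (4.14), the right-hand side is therefore at most $-D+C\eta(1+D)$.

By (4.3), the left-hand side equals

$$\frac{\Lambda\sigma}2(\varepsilon^2)'+\Lambda\Bigl(1+\frac\Lambda{8\pi p_R}\Bigr)\sigma'\varepsilon^2.$$

Since $\Lambda<160$, inequality (4.12) gives $\Lambda\varepsilon^2\le\frac89D$. Using (4.14) once more, we obtain for small $\eta$

$$\frac{\Lambda\sigma}2(\varepsilon^2)'\le\Lambda\varepsilon^2-D+C\eta(1+D)\le-\frac D{10}+C\eta\le-18\varepsilon^2+C\eta.\tag{4.15}$$

**Conclusion.** Choose $\eta$ so small that $C\eta\le\varepsilon_0^2$ in (4.15). Then $\varepsilon\le\varepsilon_0/2$ on $[t_0,t_*)$. By (4.14), $R$ decreases and $t_*-t_0\le2R_0^4/\Lambda<R_0^4$. Maximality thus forces $v(t_*)=0$.

Since $\sigma'<0$, (4.15) also gives $\frac\Lambda2(\sigma\varepsilon^2)'+\frac D{10}\le C$. For $t=t_*-\tau$, this implies $\int_t^{t_*}D\le C(\sigma(t)+\tau)$. Integrating (4.14), we find

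$$|\sigma(t)-\tau|\le C\eta(\sigma(t)+\tau).$$

Hence $\tau/2\le\sigma(t)\le2\tau$ for small $\eta$, and (4.9) follows. $\square$

From now on, $\varepsilon_0$ and $\eta$ are fixed so that Proposition 1 and (4.5) apply.

## 5 A droplet that vanishes at the final time

For the rest of the paper, we assume **(A1)** and the following condition, which implies **(A2)**–**(A4)**.

**(B)** $\Omega=B_{r_\Omega}$ is a disc, $F(r)=c_1-c_2r^2$ with $c_1\in\mathbb R$ and $c_2>0$, and $f=\varphi_0=w_0=w_1=0$.

We put $c_*:=2c_2-b\lambda$. We first find a smooth, strictly separated state from which the uncontrolled system produces a vanishing droplet. Afterwards, we steer the zero state to it.

**Proposition 2.** *There is a finite linear combination $\psi$ of nonconstant radial Neumann eigenfunctions, with $\|\psi\|_\infty<1$, that has the following property. Let $X=(\varphi,w,e)$ solve* (1.1)–(1.4), (1.6) *with $\alpha=0$, $u=0$ and*

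$$X(0)=X_1:=(\psi,\ b^{-1}\mathcal N\psi,\ 0).$$

*Then, for some disc $B=B_{r_0}\subset\Omega$ and some $t_*\in(0,T)$, the function $v:=(1-\varphi)|_B$ satisfies $v(t_*)=0$, and* (4.9) *holds for all small $\tau>0$.*

*Proof.* Fix $r_1\in(0,r_\Omega/2]$ with $\gamma r_1^2\le\eta$. Choose a radial function $\psi_{\rm out}$ of zero mean such that:

- $\psi_{\rm out}=1$ on $\overline{B_{r_1}}$, and $\psi_{\rm out}=1-\frac12(|x|-r_1)^2$ for small $|x|-r_1>0$;
- for $r_1<|x|\le r_\Omega$, it is smooth with values in $(-1,1)$, and it is constant near $\Gamma$.

Fix also a radial $\omega_0\in C_c^\infty(\Omega\setminus\overline{B_{r_1}})$ with integral $1$. For $r_0\in[r_1/2,r_1)$ and small $R_1>0$, define

$$\psi^\sharp:=\psi_{\rm out}-v_{R_1}+M_{R_1}\omega_0.$$

Let $\xi^\sharp$ equal $\xi_{R_1}$ in $B_{r_0}$, $1$ in $B_{r_1}\setminus B_{r_0}$, and $0$ elsewhere. Then $\psi^\sharp$ has zero mean, $|\psi^\sharp|\le1$, and $\xi^\sharp\in\partial I_{[-1,1]}(\psi^\sharp)$. By (4.2), the function $\mu^\sharp:=-\Delta\psi^\sharp+\xi^\sharp$ is continuous, also across $|x|=r_0$ and $|x|=r_1$, and

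$$\|\psi^\sharp\|_W+\|\mu^\sharp\|_V\le C,\qquad\|\psi^\sharp-\psi_{\rm out}\|_\infty\le CR_1^2.\tag{5.1}$$

Let $t_0\in(0,T)$ be small. We truncate the eigenfunction expansion of $\psi^\sharp$ and multiply by a number slightly below $1$. This gives $\psi$ of the required form with $\|\psi-\psi^\sharp\|_W\le t_0$. The parameters $r_0,R_1,t_0$ will be chosen in this order, and the constants $C$ below do not depend on them.

Theorem 1 applies to the initial data $(\psi,b^{-1}\mathcal N\psi,-\lambda\psi)$, which correspond to $X_1$. By uniqueness, $\varphi$ and $w$ are radial, and then so are $\mu$ and $\xi$. Since $\Delta\varphi$ and $\partial_t\varphi$ vanish a.e. on $\{|\varphi|=1\}$, we have $\xi\Delta\varphi=\xi\partial_t\varphi=0$. With $\tilde\mu:=-\Delta\varphi+\xi$, the first two equations read

$$\mu=\tilde\mu-c_*\varphi+a-be,\qquad\mu-\overline\mu=-\mathcal N(\partial_t\varphi+\gamma\varphi).\tag{5.2}$$

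**First estimate.** Lemma 1 bounds $X$ in $C^0([0,T];\mathcal H)$. Testing (1.1) by $\varphi$ gives

$$\tfrac12\tfrac d{dt}\|\varphi\|^2+\|\Delta\varphi\|^2\le-(c_*\varphi+be,\Delta\varphi),$$

so $\varphi$ is bounded in $L^2(0,T;W)$.

Following [6, Sect. 3], we combine the thermal variables into $y:=\kappa_1e+\kappa_2(w-w(0))$. This function vanishes at $t=0$ and solves the Neumann problem for

$$\partial_ty-\kappa_1\Delta y=f_y:=\kappa_1\kappa_2\Delta w(0)-\kappa_1^2\lambda\Delta\varphi+\kappa_2(e-\lambda\varphi).$$

Here $\|f_y\|\le C(1+\|\Delta\varphi\|)$. Parabolic regularity yields

$$\|e\|_{L^\infty(0,T;V)}\le C,\qquad\int_0^t\|\partial_te\|^2\le C\int_0^t(1+\|\Delta\varphi\|^2).\tag{5.3}$$

Testing (5.2) by $\partial_t\varphi$ gives $\|\partial_t\varphi\|_*^2+\frac d{dt}\|\nabla\varphi\|^2\le C(1+\|\nabla\varphi\|^2)$. By Gronwall's lemma, $\varphi$ is bounded in $L^\infty(0,T;V)$. Since $\|\Delta\varphi\|^2=(\nabla\tilde\mu,\nabla\varphi)$, we arrive at

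$$\|\partial_t\varphi\|_*^2+\tfrac d{dt}\|\nabla\varphi\|^2\le C,\qquad\|\nabla\tilde\mu\|+\|\Delta\varphi\|^2\le C(1+\|\partial_t\varphi\|_*).\tag{5.4}$$

In particular, $f_y$ is bounded in $L^4(0,T;H)$. The smoothing property of the heat semigroup gives

$$\|y(t)\|_{H^{4/3}(\Omega)}\le C\int_0^t(t-t')^{-2/3}\|f_y(t')\|\,dt'\le Ct^{1/12}.$$

The same bound holds for $w-w(0)$, because $\kappa_1\partial_tw+\kappa_2(w-w(0))=y-\kappa_1\lambda\varphi$. By Sobolev embedding,

$$\|e(t)\|_{C^{0,1/3}(\overline\Omega)}\le Ct^{1/12}.\tag{5.5}$$

**Second estimate.** We adapt the smoothing argument for gradient flows in [2]. By convexity, and since $\xi^\sharp\in\partial I_{[-1,1]}(\psi^\sharp)$,

$$\tfrac12\|\nabla\psi^\sharp\|^2-\tfrac12\|\nabla\varphi(t_0)\|^2\le(\mu^\sharp,\psi^\sharp-\varphi(t_0))\le Ct_0+C\int_0^{t_0}\|\partial_t\varphi\|_*.$$

Moreover, $\|\nabla\psi\|^2\le\|\nabla\psi^\sharp\|^2+Ct_0$. Integrating the first inequality in (5.4) and using Young's inequality, we get $\int_0^{t_0}\|\partial_t\varphi\|_*^2\le Ct_0$. Together with (5.3) and (5.4), this gives

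$$\int_0^{t_0}\|\partial_tX\|_{\mathcal H}^2\le Ct_0.$$

Lemma 1, applied to differences of time translates of $X$, shows that $\|\partial_tX(t)\|_{\mathcal H}\le C\|\partial_tX(t')\|_{\mathcal H}$ for a.e. $t'<t$. Averaging over $t'\in(0,t_0)$, we find $\|\partial_tX\|_{\mathcal H}\le C$ a.e. in $(t_0,T)$. By (5.4), (2.2) and (5.1), we have for a.e. $t\ge t_0$

$$\begin{gathered}\|\nabla\tilde\mu(t)\|+\|\varphi(t)\|_W\le C,\\ \|\varphi(t)-\psi^\sharp\|_*\le Ct,\qquad\|\varphi(t)-\psi_{\rm out}\|_\infty\le C(t^{1/3}+R_1^2).\end{gathered}\tag{5.6}$$

By continuity, the last two bounds hold for every $t\ge t_0$.

**A circle that stays in the pure phase.** Since $\tilde\mu$ is radial, (5.6) implies $|\tilde\mu(r,t)-\tilde\mu(r',t)|\le C|\ln(r/r')|^{1/2}$. Consider the annuli

$$A:=\{r_1-3d\le|x|\le r_1+2d\},\qquad A':=\{r_1+d<|x|<r_1+2d\}.$$

We fix $d\in(0,r_1/6)$ so small that the oscillation of $\tilde\mu(t)$ on $A$ is at most $\eta/3$, and $|\Delta\psi_{\rm out}+1|\le\eta/3$ on $A'$. This choice does not depend on $r_0,R_1,t_0$. We now set $r_0:=r_1-2d$.

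Let $t\in[t_0,\hat t\,]$, where $\hat t\in(0,T)$ and $R_1$ are small, independently of $t_0$. By (5.6), $|\varphi|<1$ on $A'$, so $\tilde\mu=-\Delta\varphi$ there. For a fixed nonnegative $\omega_1\in C_c^\infty(A')$ with integral $1$, we obtain

$$|(\tilde\mu,\omega_1)-1|\le\eta/3+|(\varphi-\psi_{\rm out},\Delta\omega_1)|\le2\eta/3.$$

Hence

$$|\tilde\mu-1|\le\eta\quad\text{on }A.\tag{5.7}$$

By (5.6), we may also assume that $v=1-\varphi<\min\{1,d^2/8\}$ in $B_{r_1}$.

We now use the classical nondegeneracy argument for obstacle problems [4]. Suppose that $v(x_0,t)>0$ for some $x_0$ with $|x_0|=r_0$. In the open set $\{|x-x_0|<d,\ v>0\}$, we have $\Delta v=\tilde\mu\ge1/2$. Thus $v-|x-x_0|^2/8$ is subharmonic there. It is positive at $x_0$ and nonpositive on the boundary, which is impossible. Therefore $v=0$ on $\partial B$, where $B:=B_{r_0}$, for a.e. and hence for all $t\in[t_0,\hat t\,]$.

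**Reduction to Proposition 1.** In $B$, we have $\partial_tv+\gamma v=-\Delta(\mu-\gamma|x|^2/4)$, and $\mu(t)$ is constant on $\partial B$. By (5.2), the relations (4.6) hold with

$$k:=\tfrac\gamma4|x|^2+b\bigl(e(x,t)-e(0,t)\bigr)-c_*v,\qquad g:=(\tilde\mu-k)|_{\partial B}.$$

By (5.5) and the choice of $r_1$, the first two terms of $k$ together are bounded by $\eta(|x|/r_0)^{1/3}$ if $\hat t$ is small. Then (5.7) gives $|g-1|\le2\eta$. The Dirichlet version of (2.2), together with (5.6), yields $|c_*v|\le K|v|_B^{1/3}$, with $K$ independent of $R_1$ and $t_0$. This proves (4.7).

Let $R_*$ be given by Proposition 1. Fix $R_1$ so that, in addition, $2R_1<R_*$ and $(2R_1)^4<\hat t/2$. By (5.6), $|v(t_0)-v_{R_1}|_B\le Ct_0$. For sufficiently small $t_0<\hat t/2$, condition (4.8) therefore holds with some $R_0\le2R_1$. Proposition 1 gives the assertion. $\square$

As long as $|\varphi|<1$, the obstacle system is linear. It reads $\partial_tX=\mathcal AX+(0,0,u)$, where

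$$\mathcal A(\varphi,w,e):=\Bigl(\Delta(-\Delta\varphi-c_*\varphi-be)-\gamma\varphi,\ \ e-\lambda\varphi,\ \ \Delta\bigl(\kappa_1(e-\lambda\varphi)+\kappa_2w\bigr)\Bigr).$$

Let $E$ be the span of the eigenfunctions occurring in $\psi$. The finite-dimensional space $E^3$ contains $X_1$ and is invariant under $\mathcal A$. All exponentials of $\mathcal A$ below are taken on $E^3$.

**Theorem 3.** *Assume* **(A1)** *and* **(B)**. *There are a disc $B=B_{r_0}\subset\Omega$ and a control $u^*\in C^\infty(\overline Q)$, vanishing near $t=0$ and $t=T$, such that $\varphi^*:=\varphi_0^{u^*}$ satisfies $\varphi^*(T)=1$ in $B$. For every small $\tau>0$, there is $R$ with*

$$64\tau\le R^4\le320\tau,\qquad|1-\varphi^*(T-\tau)-v_R|_B\le\varepsilon_0M_R.$$

*In particular,*

$$\int_{B_{3R}}\bigl(1-\varphi^*(T-\tau)\bigr)\ \ge\ \bigl(\varphi^*(T)-\varphi^*(T-\tau),\zeta_R\bigr)\ \ge\ \frac{c\,\tau}{|\ln\tau|}.\tag{5.8}$$

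*Proof.* Put $t_1:=T-t_*$. Let $Y$ be smooth on $\overline\Omega\times[0,t_1]$ and vanish near $t=0$, and suppose that

$$\overline Y=0,\qquad\partial_{\bf n}Y=\partial_{\bf n}\Delta Y=0,\qquad|\partial_tY|<1.\tag{5.9}$$

Then the formulas

$$\varphi=\partial_tY,\qquad bw=\mathcal N(\partial_tY+\gamma Y)-\Delta Y-2c_2Y,\qquad\mu=a-\mathcal N(\partial_t\varphi+\gamma\varphi),\qquad\xi=0\tag{5.10}$$

give a solution of the state system on $[0,t_1]$ for $\alpha=0$, with the smooth control defined by (1.3).

Let $\hat X(t):=\exp((t-t_1)\mathcal A)X_1$, with first component $\hat\varphi$, and let $\hat Y(t):=\int_{t_1}^t\hat\varphi$. Because the second component of $X_1$ is $b^{-1}\mathcal N\psi$, the formulas (5.10) applied to $\hat Y$ reproduce $\hat X$, with zero control.

Choose a smooth $\theta$ with $\theta=0$ on $(-\infty,-3]$, $\theta=1$ on $[-1,\infty)$, and $|(r\theta(r))'|\le1$. For small $d_1>0$, put

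$$Y^*(t):=\theta(r)\hat Y(t),\qquad r:=(t-t_1)/d_1.$$

For $r\in[-3,0]$, we have $\partial_tY^*=(r\theta(r))'\psi+O(d_1)$, uniformly in $\overline\Omega$. Thus (5.9) holds for small $d_1$.

The resulting control $u^*$ is supported in the time interval $[t_1-3d_1,t_1-d_1]$, and the state at time $t_1$ is $X_1$. We extend $u^*$ by zero. By uniqueness, the state on $[t_1,T]$ is the time translate of the solution in Proposition 2. Finally, (5.8) follows from (4.5). $\square$

Since $\zeta$ has zero integral, it is the divergence of a smooth, compactly supported field. Hence $\|\zeta_R\|_*\le CR^2$, while $\|\zeta_R\|_V\le C$. By (2.2) and scaling,

$$\|\zeta_R\|_{H^{-s}}\le CR^{1+s}\quad(|s|\le1),\qquad\|\zeta_R\|_{L^1(\Omega)}\le CR^2.\tag{5.11}$$

A first consequence is that two of the integrability exponents in Theorem 1 are optimal, even for smooth data and controls.

**Corollary 1.** *For the solution in Theorem 3, $\partial_t\varphi^*\notin L^p(0,T;V)$ for every $p>2$, and $\mu\notin L^\infty(0,T;C^{0,\beta}(\overline\Omega))$ for every $\beta\in(0,1)$. In particular, $\mu\notin L^\infty(0,T;W^{1,p}(\Omega))$ for $p>2$.*

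*Proof.* The middle term of (5.8) equals $\int_{T-\tau}^T(\partial_t\varphi^*,\zeta_R)$. If $\partial_t\varphi^*\in L^p(0,T;V)$, it is $O(\tau^{3/2-1/p})$ by (5.11). If $\mu\in L^\infty(0,T;C^{0,\beta}(\overline\Omega))$, then

$$(\partial_t\varphi^*,\zeta_R)=(\mu-\mu(0,t),\Delta\zeta_R)-\gamma(\varphi^*,\zeta_R)=O(R^\beta),$$

and the term is $O(\tau^{1+\beta/4})$. Both bounds contradict (5.8). $\square$

## 6 Lower bounds for states and costs

For small $\tau>0$, let $u_\tau:=u^*(\cdot-\tau)$ be the delayed control, extended by zero. The zero state is stationary for every $\alpha$, and $u^*$ is smooth. Therefore

$$X_\alpha^{u_\tau}(t)=X_\alpha^{u^*}(t-\tau)\ \text{ for }t\ge\tau,\qquad\|u_\tau-u^*\|_{C^i(\overline Q)}\le C_i\tau\ \text{ for all }i\ge0.\tag{6.1}$$

In what follows, $u_\alpha$ means $u_\tau$ with $\tau=\alpha$. We now add to $u^*$ a preliminary cycle of heating and cooling. It leaves no trace in the obstacle system, but delays the logarithmic system by the time $\alpha$.

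**Proposition 3.** *There is a control $u^\dagger\in C^\infty(\overline Q)$, independent of $\alpha$, such that*

$$X_0^{u^\dagger}(T)=X_0^{u^*}(T),\qquad\|X_\alpha^{u^\dagger}(T)-X_\alpha^{u_\alpha}(T)\|_{\mathcal H}\le C\alpha^2\quad\text{for small }\alpha>0.\tag{6.2}$$

*Proof.* Choose $\ell>0$ so small that $2\ell<t_1-3d_1$ and that

$$\mathcal B:=\int_{t_1-2\ell}^{t_1-\ell}\exp(t\mathcal A)\,dt$$

is invertible on $E^3$. Put $\Xi:=-\mathcal B^{-1}X_1$.

**First step.** We claim that there is $\varrho\in C_c^\infty((0,\ell);E)$ such that

$$\int_0^\ell\exp((\ell-t)\mathcal A)(\Delta\varrho(t),0,0)\,dt=\Xi.\tag{6.3}$$

For any smooth $y:[0,\ell]\to E$, define

$$w:=-\kappa_2^{-1}\mathcal N\partial_ty,\qquad e:=y+\kappa_1\Delta w,\qquad\varphi:=\lambda^{-1}(e-\partial_tw).$$

This triple satisfies the last two equations of $\partial_tX=\mathcal AX+(\Delta\varrho,0,0)$. The first equation then defines $\varrho$, since $\Delta$ is invertible on $E$. The free trajectory $\exp((t-\ell)\mathcal A)\Xi$ arises in this way from $y=e-\kappa_1\Delta w$. Multiplying this $y$ by a smooth function equal to $0$ near $t=0$ and to $1$ near $t=\ell$ proves the claim.

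**Second step.** Extend $\varrho$ by zero and put

$$\varphi^\circ:=\tanh\bigl((\varrho+\varrho_0(t))/2\bigr),$$

where the number $\varrho_0(t)$ is determined by $\overline{\varphi^\circ}(t)=0$. By the implicit function theorem, $\varrho_0$ is smooth. It vanishes whenever $\varrho(t)=0$. We have $|\varphi^\circ|<1$ and $h'(\varphi^\circ)=\varrho+\varrho_0$. Since $\varrho$ is radial, $\nabla\varrho=0$ on $\Gamma$, and the chain rule gives $\partial_{\bf n}\varphi^\circ=\partial_{\bf n}\Delta\varphi^\circ=0$.

Now let

$$Y^\dagger(t):=Y^*(t)+\int_{t-\ell}^t\varphi^\circ,\qquad\text{so that}\qquad\partial_tY^\dagger=\varphi^*+\varphi^\circ-\varphi^\circ(\cdot-\ell).$$

The three terms on the right have disjoint supports in time, so $Y^\dagger$ satisfies (5.9). Let $u^\dagger$ be the associated control, extended by zero beyond $t_1$. Since $Y^\dagger=Y^*$ for $t\ge2\ell$, the two obstacle states coincide from that time on. This proves the first part of (6.2). As $h'$ is odd, we also have

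$$\Delta h'(\varphi_0^{u^\dagger})-\Delta h'(\varphi_0^{u^*})=\Delta\varrho-\Delta\varrho(\cdot-\ell)\quad\text{on }[0,t_1].\tag{6.4}$$

**Third step.** For $u\in\{u^*,u^\dagger\}$, let $\Psi^u$ be the weak solution on $[0,t_1]$ of

$$\partial_t\Psi^u=\mathcal A\Psi^u+(\Delta h'(\varphi_0^u),0,0),\qquad\Psi^u(0)=0.$$

It is obtained by eigenfunction expansion and the estimate of Lemma 1. The function $h'(\varphi_0^u)$ is smooth and vanishes near $t=0$. The same estimate therefore applies to the time derivatives, and $\Psi^u\in C^1([0,t_1];\mathcal H)$.

By (3.2), the functions $\varphi_\alpha^u$ take their values in a fixed compact subset of $(-1,1)$ for $t\le t_1$ and small $\alpha$. Lemma 1 then gives $\|\varphi_\alpha^u-\varphi_0^u\|_{L^2(0,t_1;H)}\le C\alpha$. The triple $(\varphi,w,e):=X_\alpha^u-X_0^u-\alpha\Psi^u$ solves (2.4) with zero control and

$$\chi=-2c_2\varphi+\alpha\bigl(h'(\varphi_\alpha^u)-h'(\varphi_0^u)\bigr).$$

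A second application of Lemma 1 yields

$$\|X_\alpha^u-X_0^u-\alpha\Psi^u\|_{C^0([0,t_1];\mathcal H)}\le C\alpha^2.\tag{6.5}$$

By (6.3) and (6.4),

$$\Psi^{u^\dagger}(t_1)-\Psi^{u^*}(t_1)=\bigl(\exp((t_1-\ell)\mathcal A)-\exp((t_1-2\ell)\mathcal A)\bigr)\Xi=\mathcal A\mathcal B\,\Xi=-\mathcal AX_1.$$

Moreover, $X_0^{u^*}(t_1-\alpha)=\exp(-\alpha\mathcal A)X_1$ for $\alpha\le d_1$. In view of (6.1) and (6.5), both $X_\alpha^{u^\dagger}(t_1)$ and $X_\alpha^{u_\alpha}(t_1)$ therefore equal

$$X_1-\alpha\mathcal AX_1+\alpha\Psi^{u^*}(t_1)+O(\alpha^2)\quad\text{in }\mathcal H.$$

Both controls vanish on $(t_1,T)$. Since $h'$ is monotone, Lemma 1 applies to the difference of the two states on this interval, with $\delta=0$ and a constant independent of $\alpha$. This proves the second part of (6.2). $\square$

We now specify how wide the control bounds must be.

**(C)** The bounds $u_{\min},u_{\max}\in L^\infty(Q)$ satisfy $u_{\min}\le-m_0$ and $u_{\max}\ge m_0$, where $m_0:=\max\{\|u^*\|_{L^\infty(Q)},\|u^\dagger\|_{L^\infty(Q)}\}$.

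The number $m_0$ depends only on $r_\Omega$, $T$, $c_2$ and the constants in **(A1)**. Under **(C)**, the controls $u^*$, $u^\dagger$ and $u_\tau$ are admissible.

**Theorem 4.** *Assume* **(A1)**, **(B)** *and* **(C)**.

(i) *For every small $\alpha>0$, at least one control $u\in\{u^\dagger,u_\alpha\}$ satisfies, for all $|s|\le1$,*

$$\|\varphi_\alpha^u(T)-\varphi_0^u(T)\|_{H^s}\ge c\,\frac{\alpha^{(3-s)/4}}{|\ln\alpha|},\qquad\|\varphi_\alpha^u(T)-\varphi_0^u(T)\|_\infty\ge c\,\frac{\alpha^{1/2}}{|\ln\alpha|}.$$

(ii) *For one of the two fixed controls $u\in\{u^*,u^\dagger\}$, the same lower bounds hold for $\varphi_\alpha^u-\varphi_0^u$ in $C^0([0,T];H^s)$ and in $C^0(\overline Q)$, along a sequence $\alpha\searrow0$.*

(iii) *For small $\tau>0$ and $|s|\le1$,*

$$\|\varphi_0^{u_\tau}(T)-\varphi_0^{u^*}(T)\|_{H^s}\ge c\,\frac{\tau^{(3-s)/4}}{|\ln\tau|}.$$

*Thus $u\mapsto\varphi_0^u(T)$, as a map from $\mathcal U_{\rm ad}\subset L^2(Q)$ to $H^s$, is Hölder continuous with exponent $(3-s)/4$ and with no larger exponent. Restricting to smooth controls with any $C^i(\overline Q)$ norm does not improve the exponent.*

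*Proof.* Take $R$ as in Theorem 3 with $\tau=\alpha$. By (6.1) and the first part of (6.2),

$$\varphi^*(T)-\varphi^*(T-\alpha)=\bigl(\varphi_0^{u^\dagger}-\varphi_\alpha^{u^\dagger}\bigr)(T)+\bigl(\varphi_\alpha^{u^\dagger}-\varphi_\alpha^{u_\alpha}\bigr)(T)+\bigl(\varphi_\alpha^{u_\alpha}-\varphi_0^{u_\alpha}\bigr)(T).$$

Test this identity by $\zeta_R$. By (5.8), the left-hand side gives at least $c\alpha/|\ln\alpha|$. The middle term on the right gives $O(\alpha^2)$, by (6.2) and $\|\zeta_R\|_V\le C$. For one of the two controls, we therefore have

$$\bigl|\bigl(\varphi_\alpha^u(T)-\varphi_0^u(T),\zeta_R\bigr)\bigr|\ge c\,\alpha/|\ln\alpha|.$$

Since $R^4\le320\alpha$, assertion (i) follows from (5.11).

By (6.1), the error for $u_\alpha$ at time $T$ is the error for $u^*$ at time $T-\alpha$. One of the two alternatives in (i) occurs along a sequence $\alpha\searrow0$, which proves (ii). Assertion (iii) follows from (5.8), (5.11), (6.1) and Theorem 2 with $\alpha=0$. $\square$

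We finally turn to the cost functional.

**Theorem 5.** *Assume* **(A1)**, **(B)** *and* **(C)**. *Let $\beta_2=1$, and let all other weights in* (1.7) *vanish. For every $s\in[0,1)$, there is a target $\varphi_\Omega\in H^s$ such that $u^*$ is a global minimizer of* **(P)** *and, for all small $\tau,\alpha>0$,*

$$j_0(u_\tau)-j_0(u^*)\ge c\,\tau^{(3+s)/4}|\ln\tau|^{-3},\tag{6.6}$$
$$\sup_{u\in\mathcal U_{\rm ad}}|j_\alpha(u)-j_0(u)|\ge c\,\alpha^{(3+s)/4}|\ln\alpha|^{-3}.\tag{6.7}$$

*Proof.* Take a nonnegative $\omega_2\in C_c^\infty(B)$ that equals $1$ on $B_{r_0/2}$, and put

$$\omega(x):=\sum_{i\ge1}i^{-2}\,2^{i(1-s)}\omega_2(2^ix),\qquad\varphi_\Omega:=\varphi^*(T)+\omega.$$

Since $\|\omega_2(2^i\cdot)\|_{H^s}\le C2^{-i(1-s)}$, the series converges in $H^s$. Its sum is nonnegative and supported in $B$. Keeping one term with $2^{-i}$ comparable to $R$, we see that $\omega\ge cR^{s-1}|\ln R|^{-2}$ on $B_{3R}$ for small $R$.

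As $\varphi^*(T)=1$ in $B$, every $u\in\mathcal U_{\rm ad}$ satisfies

$$j_0(u)-j_0(u^*)=\tfrac12\|\varphi_0^u(T)-\varphi^*(T)\|^2+\int_B\omega\,\bigl(1-\varphi_0^u(T)\bigr)\ge0.$$

Thus $u^*$ is optimal. For $u=u_\tau$, inequality (5.8) gives (6.6).

By (6.2), (2.1) and (2.2), we have $\|\varphi_\alpha^{u^\dagger}(T)-\varphi_\alpha^{u_\alpha}(T)\|\le C\alpha$. Hence $|j_\alpha(u^\dagger)-j_\alpha(u_\alpha)|\le C\alpha$, while $j_0(u^\dagger)=j_0(u^*)$. It follows that

$$2\sup_{u\in\mathcal U_{\rm ad}}|j_\alpha(u)-j_0(u)|\ge j_0(u_\alpha)-j_0(u^*)-C\alpha.$$

Since $s<1$, (6.6) implies (6.7). $\square$

**Remark 1.** (i) Under hypothesis (A7) of [7], Theorem 2 shows that $j_0$ is Lipschitz continuous on $\mathcal U_{\rm ad}$. By (6.6), this can fail as soon as $H^1$ is replaced by $H^s$ with $s<1$: the cost then has infinite slope at a global minimizer, along a smooth curve of smooth controls. Since $j_\alpha\to j_0$, the Lipschitz constants of the $j_\alpha$ tend to infinity, even for the norm of $L^\infty(Q)$. For such targets, the gradients of the approximating costs admit no bound in $L^1(Q)$ that is uniform in $\alpha$ and $u\in\mathcal U_{\rm ad}$.

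(ii) The bounds (6.6) and (6.7) persist if the other terms of (1.7) are added with arbitrary nonnegative weights, provided that $\beta_6w_\Omega'\in V$. By (3.3) with $s=1$, these terms contribute only $O(\tau)$ and $O(\alpha|\ln\alpha|)$, respectively. The control $u^*$ need then no longer be optimal.

(iii) We do not determine the exact powers of the logarithms, and the lower bounds are proved only in discs. Moreover, (6.7) concerns the error on the whole admissible set. We do not claim a corresponding lower bound for $|\min j_\alpha-\min j_0|$.

## References

[1] J. F. Blowey, C. M. Elliott, The Cahn–Hilliard gradient theory for phase separation with non-smooth free energy. Part I: Mathematical analysis, *European J. Appl. Math.* 2 (1991).

[2] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[3] H. Brezis, T. Gallouet, Nonlinear Schrödinger evolution equations, *Nonlinear Anal.* 4 (1980).

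[4] L. A. Caffarelli, The obstacle problem revisited, *J. Fourier Anal. Appl.* 4 (1998).

[5] P. Colli, G. Gilardi, A. Signori, J. Sprekels, On a Cahn–Hilliard system with source term and thermal memory, arXiv:2207.08491.

[6] P. Colli, G. Gilardi, A. Signori, J. Sprekels, Optimal temperature distribution for a nonisothermal Cahn–Hilliard system with source term, arXiv:2303.00488.

[7] P. Colli, G. Gilardi, A. Signori, J. Sprekels, Optimal temperature distribution for a nonisothermal Cahn–Hilliard system in two dimensions with source term and double obstacle potential, arXiv:2303.13266.

[8] P. Colli, G. Gilardi, J. Sprekels, Deep quench approximation and optimal control of general Cahn–Hilliard systems with fractional operators and double obstacle potentials, arXiv:1812.01675.

[9] C. M. Elliott, S. Luckhaus, A generalised diffusion equation for phase separation of a multi-component mixture with interfacial free energy, IMA preprint, 1991.

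[10] M. Fliess, J. Lévine, P. Martin, P. Rouchon, Flatness and defect of non-linear systems: introductory theory and examples, *Internat. J. Control* 61 (1995).

[11] H. Garcke, K. F. Lam, R. Nürnberg, A. Signori, Complex pattern formation governed by a Cahn–Hilliard–Swift–Hohenberg system: Analysis and numerical simulations, arXiv:2405.01947.

[12] M. Hadžić, P. Raphaël, On melting and freezing for the 2D radial Stefan problem, *J. Eur. Math. Soc.* 21 (2019).

[13] M. A. Herrero, J. J. L. Velázquez, On the melting of ice balls, *SIAM J. Math. Anal.* 28 (1997).

[14] B. Niethammer, F. Otto, Domain coarsening in thin films, *Comm. Pure Appl. Math.* 54 (2001).
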